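\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Scal{\mathcal{S}}
\def\Gcal{\mathcal{G}}
\def\tP{\tilde{P}}
\def\eps{\varepsilon}
\def\T{\mathsf{T}}
\def\alg{\texttt{WalkLPM}}

\title{\textbf{Unbiased MCMC for dense latent position network models in nearly linear time per sweep}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
One sweep of the Metropolis-within-Gibbs sampler for a latent position model on $N$ nodes costs order $N^2$ operations. Several approximate samplers come with total variation guarantees, but on dense networks these guarantees are informative only when there is no speed-up. We propose a sampler that decides each move by running a random walk whose steps are generated from a few node pairs. Its stationary distribution is exactly the posterior, and each sweep is within a chosen distance $\eps$ of a standard sweep. For networks generated by the model, and after a warm start and a quadratic set-up, we prove that a sweep has expected cost $O(N\log^3N\log(N/\eps))$, although the network has order $N^2$ edges. The result covers the logistic distance model in any fixed latent dimension $m\geq2$. For links that are smooth in the positions, we also obtain the cost $O(N^{7/4}\sqrt{\log(N/\eps)})$ for every network and every starting point.
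\end{abstract}

\section{Introduction}
Latent position models (hereafter LPMs), in the form introduced by Hoff et al.\ (2002), explain the edges of a network through the distances between unobserved positions of its nodes. They are usually fitted with a Metropolis-within-Gibbs (MwG) sampler. Every pair of nodes enters the likelihood, so a sweep of this sampler over $N$ nodes costs order $N^2$ operations.

Rastelli et al.\ (2024) reduce this cost by rounding positions to a grid of side $b$. Their main result, Theorem~2, compares the exact kernel $P$ with the resulting noisy kernel. If $P$ is uniformly ergodic with constants $C$ and $\tau$, the total variation distance between the two chains is at all times at most
\begin{equation}\label{eq:rmf}
\Big(\lambda+\frac{C\tau^\lambda}{1-\tau}\Big)\kappa\, bN^2,\qquad \lambda=\lceil\log(1/C)/\log\tau\rceil,
\end{equation}
for a constant $\kappa$. This bound is small only if $b$ is below $N^{-2}$, that is, if the grid has far more boxes than the network has node pairs. Li and Smith (2026) obtain much smaller errors, with an algorithm that visits every edge in every sweep. However, the setting of \eqref{eq:rmf} has edge probabilities bounded away from zero, so the number of edges is itself of order $N^2$. In this setting neither work gives a small error at a subquadratic cost.

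In our approach, the likelihood is not replaced by a surrogate. We write the logarithm of each acceptance ratio as a Taylor approximation plus a sum of small residuals. By inspecting a few residuals, we can toss a coin whose odds are exactly the acceptance ratio. These tosses drive a random walk, and the move is accepted if the walk reaches $+1$. Left to run forever, the walk reproduces the Metropolis rule. We stop it early, in a way that preserves detailed balance and has a very small effect on the acceptance probability.

Our main result (Theorem~\ref{thm:main}) replaces the factor $\kappa bN^2$ in \eqref{eq:rmf} by a tolerance $\eps$ and removes the asymptotic bias altogether. From a warm start, the expected cost of a sweep is $O(N\log^3N\log(N/\eps))$. Since a sweep must visit $N$ nodes, this is optimal up to logarithmic factors. The accuracy statement holds for every network and starting point. The cost statement needs a smoother link than \eqref{eq:rmf} does, and data generated by the model. A second result (Theorem~\ref{thm:any}) gives a subquadratic cost with no assumption on the data or on the start.

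The paper is organised as follows. Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:lpm} and~\ref{sec:ass} describe the model and our assumptions. Section~\ref{sec:taylor} sets up the Taylor approximation, and Section~\ref{sec:alg} defines the sampler. Section~\ref{sec:theory} contains the theoretical results, whose longer proofs are in the Appendix.

\section{Review of related literature}\label{sec:lit}
Early scalable methods for LPMs include the case-control likelihood of Raftery et al.\ (2012) and the variational method of Salter-Townshend and Murphy (2013). Spencer et al.\ (2022) combine Hamiltonian and firefly Monte Carlo for Gaussian links. The bound \eqref{eq:rmf} rests on the perturbation theory of Mitrophanov (2005) and Alquier et al.\ (2016), whose telescoping argument we also use.

The closest work is that of Li and Smith (2026). Starting from a good point estimate, they partition the nodes at resolution $b$ and maintain moments of order $q$ within the blocks. For fixed $q$, their first algorithm costs $O(|E|+Nb^{-2})$ per sweep, where $|E|$ is the number of edges. Its stationary distribution has error $O(N^2b^{q+1})$, plus a posterior tail term. Their second algorithm costs $O(Nb^{-2})$ and has error $O(N^2b^2)$, a bound which they point out is trivial whenever the algorithm saves time. Our sampler has no term $|E|$ in its cost and no stationary error.

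Several of our ingredients come from subsampling MCMC. Korattikara et al.\ (2014) decide moves by sequential tests, and Bardenet et al.\ (2017) use Taylor control variates. Poisson subsampling with exact invariance is developed by Cornish et al.\ (2019), Zhang and De Sa (2019), Zhang et al.\ (2020) and Prado et al.\ (2024). Their analyses do not give our result. Here the dimension grows with $N$, the positions are identified only up to rigid motions, and the Euclidean distance is not differentiable at zero. We also need to reproduce the Metropolis acceptance probability itself.

The remaining ingredients come from Bernoulli factories. Gon\c{c}alves et al.\ (2017) implement Barker's rule with a two-coin algorithm, and Vats et al.\ (2022) stop that algorithm early while keeping reversibility. Stumpf-F\'etizon and Gon\c{c}alves (2025) obtain Barker coins at polynomial cost; our Proposition~\ref{prop:coin} is an elementary variant serving the same purpose. Hitting probabilities of random walks appear in Nacu and Peres (2005). Agrawal et al.\ (2023) study reversible rules that approach the Metropolis rule. In our terms, their generalised Barker rule stops the walk at a constant barrier $-r$, which leaves an error $1/(r+1)$. We use a curved barrier, and we prove that the log-acceptance ratios of an LPM are rarely near zero. Together, these give a cost that is logarithmic in the tolerance.

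\section{Latent Position Models}\label{sec:lpm}
\subsection{Definition}
The data $\mathcal Y=\{y_{ij}\}$ form an undirected binary graph on $N$ nodes. The parameter $\theta=(z_1,\dots,z_N,\psi)$ consists of positions $z_i\in\R^m$, with $m\geq2$, and global parameters $\psi\in\R^K$. Given $\theta$, edges appear independently with probabilities $p_{ij}(\theta)=\rho(d_{ij},\psi)$, where $d_{ij}=|z_i-z_j|$. The log-likelihood is
\[
\ell(\theta)=\sum_{i<j}F_{ij}(z_i-z_j,\psi),\qquad
F_{ij}(x,\psi)=y_{ij}\log\rho(|x|,\psi)+(1-y_{ij})\log\{1-\rho(|x|,\psi)\}.
\]
The standard example is the logistic distance model, $\operatorname{logit}\rho(d,\psi)=\psi-d$.

\subsection{Bayesian inference}
We write $\pi_0$ for the prior and $\pi\propto e^{\ell}\pi_0$ for the posterior. A sweep of the MwG sampler updates $z_1,\dots,z_N$ and then $\psi_1,\dots,\psi_K$. A proposal outside the parameter space $\Scal$ is rejected at once. Any other proposal is accepted with probability $\alpha(\Delta)=1\wedge e^{\Delta}$, where $\Delta$ is the logarithm of its Hastings ratio. The kernel of one sweep is $P$.

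We use the norm $\|\nu\|=\sup_{A}|\nu(A)|$, and call $P$ uniformly ergodic if $\sup_\theta\|\delta_\theta P^t-\pi\|\leq C\tau^t$ for all $t$, for some $C<\infty$ and $\tau<1$.

Costs count elementary operations. These are arithmetic, memory access, drawing a uniform variable or a proposal, and evaluating $\exp$, $\log$, a prior density, or $\rho$ and its derivatives.

\subsection{Non-identifiability of the latent positions}
The likelihood is unchanged by rigid motions of $\R^m$, reflections included. We therefore compare parameters through
\[
D(\theta,\theta')^2=\min_{R}\sum_{j=1}^N|z_j-Rz'_j|^2+N|\psi-\psi'|^2,
\]
where $R$ ranges over rigid motions. These act isometrically, so $D$ satisfies the triangle inequality. Procrustes matching finds the optimal $R$ in $O(N)$ operations.

\section{Assumptions}\label{sec:ass}
Throughout, $h=N^{-1/2}$ and $h_1=h\log N$. The symbols $\lesssim$, $O(\cdot)$ and $c$ involve positive constants that depend only on the fixed quantities in the assumptions and statements. They never depend on $N$, on the tolerance, on time or on the graph.

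\begin{assumption}\label{as:prior}
The parameter space is $\Scal=([-S,S]^m)^N\times\Psi$, where $\Psi$ is a compact box. A priori, $z_1,\dots,z_N,\psi$ are independent and the positions are identically distributed. The prior densities of $z_1$ and $\psi$ do not depend on $N$, and their logarithms are $C^2$ on these compact sets.
\end{assumption}

\begin{assumption}\label{as:link}
Let $d_{\max}=2S\sqrt m$. The link $\rho:[0,d_{\max}]\times\Psi\to(0,1)$ is $C^3$, and $\partial_d\rho<0$ for $d>0$.
\end{assumption}

\begin{remark}
Smoothness is required in the distance only. The function $F_{ij}$ may have a conical singularity at $x=0$, as it does in the logistic distance model.
\end{remark}

\begin{assumption}\label{as:prop}
The proposals are symmetric random walks. For some $B\geq1$, the increment $u$ of a position satisfies $|u|\leq Bh$ and has a density bounded by $Bh^{-m}$. The increment $\gamma$ of a global parameter satisfies $|\gamma|\leq Bh^2$.
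\end{assumption}

\begin{remark}
These are the natural scales, since a position enters about $N$ likelihood terms and a global parameter about $N^2$. Gaussian increments of these scales, truncated to a ball, are an example.
\end{remark}

\begin{assumption}\label{as:data}
The graph is generated from some $\theta^*\in\Scal$ with the following properties, for a constant $A$.
\begin{enumerate}
\item[\textbf{a)}] \textbf{The positions are spread out.} For every $s\geq h_1$, each ball of radius $s$ contains at most $ANs^2$ of the $z_j^*$, and each slab of width $s$ contains at most $ANs$ of them.
\item[\textbf{b)}] \textbf{The model is identifiable.} For all $\theta\in\Scal$,
$\sum_{i<j}\{p_{ij}(\theta)-p_{ij}(\theta^*)\}^2\geq N D(\theta,\theta^*)^2/A$.
\end{enumerate}
\end{assumption}

\begin{remark}
Part a) holds with probability tending to one when the positions are drawn independently from a bounded density. Indeed, it is enough to check $N^{O(1)}$ fixed balls and slabs, and a Chernoff bound gives failure probability $e^{-c\log^2N}$ for each.
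\end{remark}

For the logistic distance model and its relatives, part b) is automatic.

\begin{proposition}\label{prop:ident}
Let $K=1$ and $\rho(d,\psi)=\Gamma(\psi-d)$, where $\Gamma$ is $C^1$ and $\Gamma'>0$. For large $N$, part a) of Assumption~\ref{as:data} implies part b), possibly with a larger $A$.
\end{proposition}
The proof is in Appendix~\ref{app:ident}.

\section{Taylor approximation of the acceptance ratios}\label{sec:taylor}
We fix a reference configuration $\bar\theta\in\Scal$, with distances $\bar d_{ij}$. For $i\neq j$ define
\[
k_{ij}=\frac{h}{\max(h,\bar d_{ij}^{\,2})},\qquad k_{i\bullet}=\sum_{j\neq i}k_{ij},\qquad \chi_{ij}=\mathbf 1\{\bar d_{ij}^{\,2}\geq h\}.
\]
At the beginning of each sweep we move the reference positions rigidly, so that they best match the current ones. This leaves the quantities above unchanged, and we keep the notation $\bar z_j$ for the moved positions. We then record
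\[
s_j=|z_j-\bar z_j|+|\psi-\bar\psi|+h,
\]
and hold these numbers fixed during the sweep. Each coordinate moves at most once per sweep. Hence, at all times in the sweep, the current and proposed values of $z_j$ and $\psi$ are within $O(s_j)$ of $\bar z_j$ and $\bar\psi$.

Write $x=z_i-z_j$ and $\bar x=\bar z_i-\bar z_j$, and let $\nabla$ denote differentiation in $x$. For a proposal $z_i\to z_i+u$, we approximate the change in the term $F_{ij}$ by
\begin{equation}\label{eq:cvz}
c_{ij}=\chi_{ij}\,u^\T\big[\nabla F_{ij}(\bar x,\bar\psi)+\nabla^2F_{ij}(\bar x,\bar\psi)(z_i-\bar z_i)\big].
\end{equation}
For a proposal $\psi_l\to\psi_l+\gamma$, we set $G_{ij}=\partial F_{ij}/\partial\psi_l$ and use
\begin{equation}\label{eq:cvpsi}
c_{ij}=\gamma\big[G_{ij}(\bar x,\bar\psi)+\chi_{ij}\nabla G_{ij}(\bar x,\bar\psi)^\T(x-\bar x)+\chi_{ij}\,\partial_\psi G_{ij}(\bar x,\bar\psi)^\T(\psi-\bar\psi)\big].
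\end{equation}
Terms multiplied by $\chi_{ij}=0$ are omitted. In both cases, the residual $r_{ij}$ is the actual change in $F_{ij}$ minus $c_{ij}$.

\begin{proposition}\label{prop:resid}
Under Assumptions~\ref{as:prior}--\ref{as:prop} there is a constant $c_w$, depending only on $m,K,S,\Psi,\rho$ and $B$, such that $|r_{ij}|\leq w_{ij}$, where
\[
w_{ij}=\begin{cases}c_w\{s_j^2+(h+s_i^2)k_{ij}\}&\text{in the update of $z_i$},\\
c_w\,h\,(s_i^2+s_j^2)\,k_{ij}&\text{in the update of $\psi_l$}.\end{cases}
\]
\end{proposition}
The proof is in Appendix~\ref{app:resid}.

Every log-acceptance ratio now has the form
\begin{equation}\label{eq:split}
\Delta=a+\sum_{e}r_e,\qquad |r_e|\leq w_e,\qquad W=\sum_e w_e.
\end{equation}
Here $a$ is the log-prior ratio plus the sum of the $c_{ij}$. The index $e$ takes at most $M$ values, where $M=N$ for a position and $M=N^2$ for a global parameter. For a position we let $j$ run over all nodes, with $r_{ii}=k_{ii}=0$.

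These quantities are cheap to maintain. In a set-up phase of cost $O(N^2)$, we sum over $j$ the derivatives in \eqref{eq:cvz} and \eqref{eq:cvpsi}, and we build an alias table (Walker, 1977) for each row of $(k_{ij})$. At the beginning of a sweep, we rotate the stored sums along with the reference, and build alias tables for $(s_j^2)$ and $(s_i^2k_{i\bullet})$. This costs $O(N)$.

After that, $a$ and $W$ cost $O(1)$ for a position and $O(N)$ for a global parameter. An index with law $w_e/W$ is drawn in $O(1)$ operations. For a position, this law is a mixture of two stored tables. For a global parameter, we draw $i$ with weights $s_i^2k_{i\bullet}$ and then $j$ with weights $k_{ij}$.

\section{Noisy MCMC without asymptotic bias}\label{sec:alg}
Fix $\eps\in(0,1/2)$, and put $\eps'=\eps/(N+K)$ and $L=\log(M/\eps')$. Let $(X_n)$ be a random walk from $X_0=0$, whose steps equal $+1$ with probability $p=e^\Delta/(1+e^\Delta)$ and $-1$ otherwise. The fate of a proposal is decided by the following rule.
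\begin{enumerate}
\item For $n=1,\dots,M$: stop and accept if $X_n=1$; stop and reject if $X_n\leq-\sqrt{2nL}$.
\item If no decision has been reached, accept with probability $1\wedge e^{\Delta(1-X_M)}$.
\end{enumerate}
We denote the overall acceptance probability by $\tilde\alpha(\Delta)$.

The steps of the walk can be generated without computing $\Delta$. Let $\nu=\lceil1+W\rceil$ and $t^-=\max(-t,0)$. We start a counter at $0$ and repeat the following \emph{attempt} until the counter reaches $\pm\nu$.
\begin{enumerate}
\item[(i)] Draw a fair sign $\varsigma$. Veto it with probability $1-\exp\{-(\varsigma a)^-/\nu\}$.
\item[(ii)] Draw a Poisson number, with mean $W/\nu$, of independent indices from the law $w_e/W$. Each drawn index $e$ independently vetoes with probability $(\varsigma r_e)^-/w_e$.
\item[(iii)] If there is no veto, add $\varsigma$ to the counter.
\end{enumerate}
The sign of the final value is the output of this \emph{coin}.

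The first $n_1=\lfloor M/(1+W)^2\rfloor$ steps of the walk are produced by independent coins. If the proposal is still undecided after these, we compute $\Delta$ in full and continue the same walk using the known value of $p$.

We call \alg{} the MwG sampler that uses this rule in every update. Unless stated otherwise, its reference configuration is its initial state.

\section{Theoretical guarantees}\label{sec:theory}
We first study the error and the cost of the acceptance rule for a generic MwG sampler. We then bound the resulting costs for LPMs and state the main theorem.

\subsection{Errors and costs of the acceptance rule}

\begin{proposition}\label{prop:coin}
The coin returns $+1$ with probability $e^\Delta/(1+e^\Delta)$, at expected cost $O((1+W)^2)$.
\end{proposition}
The proof is in Appendix~\ref{app:coin}. It follows that the reference configuration affects only the running time. In particular, \alg{} is a Markov chain with acceptance function $\tilde\alpha$, however the reference is chosen or changed. We denote the kernel of one of its sweeps by $\tP$.

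\begin{proposition}\label{prop:acc}
For every $\Delta\in\R$,
\[
\tilde\alpha(\Delta)=e^\Delta\tilde\alpha(-\Delta)\qquad\text{and}\qquad(1-\eps')\,\alpha(\Delta)\leq\tilde\alpha(\Delta)\leq\alpha(\Delta).
\]
\end{proposition}

\begin{proposition}\label{prop:cost}
Given $a$ and $W$, the expected cost of one decision is at most a constant times
\[
\min\Big\{M,\ (1+W)\sqrt{LM},\ (1+W)^2L\,\big(1+1/|\Delta|\big)\Big\}.
\]
\end{proposition}
These two results are proved in Appendices~\ref{app:acc} and~\ref{app:cost}. The first of them controls the whole chain, for any target and any proposals.

\begin{corollary}\label{cor:chain}
The posterior $\pi$ is invariant for $\tP$, and $\|\delta_\theta P^t-\delta_\theta\tP^t\|\leq t\eps$ for all $\theta$ and $t$. If $P$ is uniformly ergodic, then so is $\tP$, and for all $\theta$, $t$ and integers $\lambda\geq0$,
\begin{equation}\label{eq:unif}
\|\delta_\theta P^t-\delta_\theta\tP^t\|\leq\Big(\lambda+\frac{2C\tau^\lambda}{1-\tau}\Big)\eps .
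\end{equation}
\end{corollary}
\begin{proof}
The identity in Proposition~\ref{prop:acc} is detailed balance for each update, so $\pi\tP=\pi$. By the inequalities there, each new update dominates $1-\eps'$ times the exact one, as a kernel. Hence $\tP\geq(1-\eps)P$, and $\|\delta_\theta\tP-\delta_\theta P\|\leq\eps$. Now write
\[
\delta_\theta\tP^t-\delta_\theta P^t=\sum_{k=0}^{t-1}\delta_\theta\tP^{t-1-k}(\tP-P)P^k .
\]
Each term is $P^k$ applied to a signed measure of mass zero and norm at most $\eps$. Its norm is thus at most $\eps$, and at most $2C\tau^k\eps$ under uniform ergodicity. This gives both bounds.

Finally, choose $k$ with $2C\tau^k<1$. Since $\tP^k\geq(1-\eps)^kP^k$, any two of the measures $\delta_\theta\tP^k$ are within $1-(1-\eps)^k(1-2C\tau^k)<1$ of each other. So $\tP$ is uniformly ergodic.
\end{proof}

\subsection{LPM costs}
By Proposition~\ref{prop:cost}, an update is fast when $W$ is small and $\Delta$ is not too near zero. We show that this is the typical situation on the set
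\[
\Gcal=\{\theta\in\Scal: D(\theta,\theta^*)^2\leq A_1\log N\}.
\]
This set constrains only the sum of the squared errors. Individual nodes may be badly placed, or may gather in tight clusters.

\begin{theorem}\label{thm:sweep}
Let Assumptions~\ref{as:prior}--\ref{as:data} hold, fix $A_1$, and let $N$ be large. With probability at least $1-e^{-N^{2/3}}$ over the graph, the following is true. Whenever the reference and the state at the beginning of a sweep both lie in $\Gcal$, the sweep has expected cost $O(N\log^3N\log(N/\eps))$.
\end{theorem}

\begin{proposition}\label{prop:conc}
Let Assumptions~\ref{as:prior}, \ref{as:link} and~\ref{as:data} hold, and fix $A_0>0$. There is $A_1$ such that, for large $N$, we have $\pi(\Gcal^c)\leq N^{-(A_0+1)N}$ with probability at least $1-N^{-N}$ over the graph.
\end{proposition}
The proofs are in Appendices~\ref{app:sweep} and~\ref{app:conc}, respectively.

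We call an initial distribution $\mu$ \emph{warm} if $\mu\leq N^{A_0N}\pi$. It may depend on the graph in any way. We can now state our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:prior}--\ref{as:prop} hold and let $\eps\in(0,1/2)$.
\begin{enumerate}
\item[\textbf{a)}] For every graph, \alg{} leaves the posterior invariant. For every starting point $\theta$ and every $t$,
\[
\|\delta_\theta P^t-\delta_\theta\tP^t\|\leq t\eps .
\]
If $P$ is uniformly ergodic, this distance also satisfies \eqref{eq:unif}, and it tends to zero as $t\to\infty$.
\item[\textbf{b)}] Suppose also that Assumption~\ref{as:data} holds, fix $A_0$, and let $N$ be large. With probability at least $1-e^{-\sqrt N}$ over the graph, the following is true for every warm $\mu$, every $\eps$ and every $t\geq1$. After a set-up of cost $O(N^2)$, the $t$-th sweep of \alg{} started from $\mu$ has expected cost
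\[
O\big(N\log^3N\,\log(N/\eps)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part a) is Corollary~\ref{cor:chain}. For part b), take $A_1$ from Proposition~\ref{prop:conc}, and work on the events of that proposition and of Theorem~\ref{thm:sweep}. By invariance, $\mu\tP^k\leq N^{A_0N}\pi$ for every $k\geq0$. So the reference and the state before sweep $t$ both lie in $\Gcal$, except with probability $2N^{-N}$. When they do, Theorem~\ref{thm:sweep} applies. Otherwise the sweep has expected cost $O(N^2)$ by Proposition~\ref{prop:cost}, and this contribution is negligible.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} improves on \eqref{eq:rmf} in three ways. The chain converges to the posterior itself. The finite-time error can be made smaller than any fixed power of $1/N$, at a cost of $O(N\log^4N)$ per sweep. Finally, over polynomially many sweeps, this accuracy needs no assumption on the mixing of $P$. By Proposition~\ref{prop:ident}, the theorem covers the logistic distance model whenever the true positions are spread out.
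\end{remark}

\subsection{Note on the starting point}
Warmness is a weak requirement, in that it allows a density ratio as large as $N^{A_0N}$. Suppose that $\ell(\hat\theta)\geq\max\ell-A'N\log N$, as is the case for the maximum likelihood and maximum a posteriori estimates. Let $\mu$ be uniform on $\{\theta\in\Scal:|\theta-\hat\theta|_\infty\leq N^{-2}\}$. Its density is at most $N^{2(mN+K)}$. On its support $\ell$ varies by $O(1)$, so the density of $\pi$ there is at least $N^{-A'N}e^{-O(N)}$. Hence $\mu$ is warm, with $A_0=A'+2m+1$ for large $N$.

Under the ergodicity assumption of \eqref{eq:rmf}, the long-run cost does not depend on the start.

\begin{corollary}
Let Assumptions~\ref{as:prior}--\ref{as:data} hold, and reset the reference to the current state after sweeps $1,2,4,8,\dots$. On the event of Theorem~\ref{thm:main}b), if $P$ is uniformly ergodic, then from every starting point
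\[
\limsup_{t\to\infty}\frac1t\,\E[\text{cost of the first $t$ sweeps}]\lesssim N\log^3N\log(N/\eps).
\]
\end{corollary}
\begin{proof}
The resets cost $O(N^2\log t)$ in total. By Corollary~\ref{cor:chain}, the laws of both the reference and the current state converge to $\pi$. So the probability that one of them lies outside $\Gcal$ is at most $2\pi(\Gcal^c)+o(1)$, and we conclude as in Theorem~\ref{thm:main}.
\end{proof}

If the link has no conical singularity, a subquadratic cost holds from the first sweep and for arbitrary data. Examples are Gaussian links and logistic links in the squared distance.

\begin{theorem}\label{thm:any}
Let Assumptions~\ref{as:prior}--\ref{as:prop} hold, and suppose that $(x,\psi)\mapsto\rho(|x|,\psi)$ is $C^2$. For every graph and every starting point, $t$ sweeps of $\tP$ can be simulated at expected cost
\[
O\Big(N^2+t\,N^{7/4}\sqrt{\log(N/\eps)}\Big).
\]
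\end{theorem}
\begin{proof}
Reset the reference every $T=\lceil N^{1/4}\rceil$ sweeps, and do not align it. Use the approximations $u^\T\nabla F_{ij}(\bar x,\bar\psi)$ and $\gamma G_{ij}(\bar x,\bar\psi)$ for all pairs, with uniform weights. Between resets, each position and $\psi$ stay within $O(Th)$ of the reference.

For a position, the residuals are $O(Th^2)$, so we may take $W\lesssim T$. For a global parameter, they are $O(Th^3)$, so we may take $W\lesssim T\sqrt N$. By the second bound of Proposition~\ref{prop:cost}, a sweep has expected cost
\[
\lesssim N\cdot T\sqrt{N\log(N/\eps)}+T\sqrt N\cdot N\sqrt{\log(N/\eps)}\lesssim N^{7/4}\sqrt{\log(N/\eps)} .
\]
The resets cost $O(N^2(1+t/T))$ in total.
\end{proof}

\section{Conclusions}
We have shown that the MwG sampler for a dense LPM can be reproduced, to very high accuracy and with the correct stationary distribution, while reading only a polylogarithmic number of node pairs per node and sweep on average. No partition of the latent space is needed, and the exponents do not depend on its dimension.

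Our results have some limitations. They concern the cost of a sweep: we do not bound the mixing time, or the cost of finding a warm start. The set-up takes quadratic time and memory, which is the size of a dense input but is wasteful for a sparse one. Assumption~\ref{as:data}b) excludes links with a free scale parameter that duplicates the scale of the positions, so such a parameter must be fixed. Our cost bounds do not cover links that are merely Lipschitz. Finally, we have not optimised the constants or tested the method numerically.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Agrawal, S., Vats, D., {\L}atuszy\'nski, K. and Roberts, G. O. (2023). Optimal scaling of MCMC beyond Metropolis. \emph{Advances in Applied Probability} 55.
\item Alquier, P., Friel, N., Everitt, R. and Boland, A. (2016). Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. \emph{Statistics and Computing} 26.
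\item Bardenet, R., Doucet, A. and Holmes, C. (2017). On Markov chain Monte Carlo methods for tall data. \emph{Journal of Machine Learning Research} 18.
\item Cornish, R., Vanetti, P., Bouchard-C\^ot\'e, A., Deligiannidis, G. and Doucet, A. (2019). Scalable Metropolis-Hastings for exact Bayesian inference with large datasets. arXiv:1901.09881.
\item Gon\c{c}alves, F. B., {\L}atuszy\'nski, K. and Roberts, G. O. (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. \emph{Brazilian Journal of Probability and Statistics} 31.
\item Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. \emph{Journal of the American Statistical Association} 97.
\item Korattikara, A., Chen, Y. and Welling, M. (2014). Austerity in MCMC land: cutting the Metropolis-Hastings budget. \emph{ICML}.
\item Li, Z. and Smith, A. (2026). Accurate and efficient MCMC for latent position models. arXiv:2605.30134.
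\item Mitrophanov, A. Y. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. \emph{Journal of Applied Probability} 42.
\item Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Annals of Applied Probability} 15.
\item Prado, E., Nemeth, C. and Sherlock, C. (2024). Metropolis--Hastings with scalable subsampling. arXiv:2407.19602.
\item Raftery, A. E., Niu, X., Hoff, P. D. and Yeung, K. Y. (2012). Fast inference for the latent space network model using a case-control approximate likelihood. \emph{Journal of Computational and Graphical Statistics} 21.
\item Rastelli, R., Maire, F. and Friel, N. (2024). Computationally efficient inference for latent position network models. \emph{Electronic Journal of Statistics} 18. First version 2018, arXiv:1804.02274.
\item Salter-Townshend, M. and Murphy, T. B. (2013). Variational Bayesian inference for the latent position cluster model for network data. \emph{Computational Statistics \& Data Analysis} 57.
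\item Spencer, N. A., Junker, B. and Sweet, T. M. (2022). Faster MCMC for Gaussian latent position network models. arXiv:2006.07687.
\item Stumpf-F\'etizon, T. and Gon\c{c}alves, F. B. (2025). Scalable Bernoulli factory MCMC for intractable marginalised posteriors. arXiv:2505.05438.
\item Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. \emph{ICML}.
\item Vats, D., Gon\c{c}alves, F. B., {\L}atuszy\'nski, K. and Roberts, G. O. (2022). Efficient Bernoulli factory Markov chain Monte Carlo for intractable posteriors. \emph{Biometrika} 109.
\item Walker, A. J. (1977). An efficient method for generating discrete random variables with general distributions. \emph{ACM Transactions on Mathematical Software} 3.
\item Zhang, R., Cooper, A. F. and De Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis-Hastings. arXiv:2006.11677.
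\item Zhang, R. and De Sa, C. (2019). Poisson-minibatching for Gibbs sampling with convergence rate guarantees. arXiv:1911.09771.
\end{list}}

\appendix
\section{Appendix}
We use two elementary facts repeatedly. First, by Assumption~\ref{as:link} and the chain rule, $F_{ij}$ and $G_{ij}$ are Lipschitz. Moreover, for $0<|x|\leq d_{\max}$, a partial derivative of $F_{ij}$ of total order at most three, with $q$ derivatives in $x$, is
\begin{equation}\label{eq:der}
O(1)\ \text{ if } q=0,\qquad O(|x|^{1-q})\ \text{ if } q\geq1 .
\end{equation}
Second, let $\omega_0=1/(4A)$. By Assumption~\ref{as:data}a), for large $N$, every point $x$ and every unit vector $v$,
\begin{equation}\label{eq:slab}
\#\{j:|v^\T(z_j^*-x)|>\omega_0\}\geq N/2 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:ident}}\label{app:ident}
\begin{proof}
Let $\mathcal E^2=\sum_{i<j}\{p_{ij}(\theta)-p_{ij}(\theta^*)\}^2$ and $\zeta=\psi-\psi^*$. As $\Gamma'$ is bounded below on compact sets, $\sum_{i\neq j}(d_{ij}-d^*_{ij}-\zeta)^2\lesssim\mathcal E^2$. All these quantities are bounded, so for $i\neq j$
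\begin{equation}\label{eq:sq}
d_{ij}^2=d_{ij}^{*2}+2\zeta d_{ij}^*+\zeta^2+\xi_{ij},\qquad\sum_{i\neq j}\xi_{ij}^2\lesssim\mathcal E^2 .
\end{equation}

We first bound $\zeta$. Put $q=2m+2$ and $n=\lfloor N/(2q-1)\rfloor$. Order the nodes by the first coordinate of $z_j^*$, and form $2q-1$ consecutive blocks of $n$ nodes. We call the $q$ odd blocks \emph{groups}. By the slab condition, the first coordinates in each even block span an interval of length at least $c$. Hence, for all $v$ in a fixed neighbourhood of the first axis on the unit sphere, the projections of consecutive groups on $v$ are separated by gaps of length at least $c/2$.

Choose a nonzero $g\in\R^N$, constant on each group and zero elsewhere, with
\[
\textstyle\sum_ig_i=0,\qquad\sum_ig_iz_i=0,\qquad\sum_ig_iz_i^*=0 .
\]
This is possible because there are $2m+1<q$ linear constraints. Let $\beta_k$ be the sum of $g$ over the first $k$ groups, so that $\beta_0=\beta_q=0$. Then $n|g|^2=\sum_k(\beta_k-\beta_{k-1})^2\leq4\sum_k\beta_k^2$.

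For real numbers $t_i$ we have $|t_i-t_j|=\int(\mathbf 1\{t_i\leq t\}-\mathbf 1\{t_j\leq t\})^2dt$. Since $\sum_ig_i=0$, this gives
\[
-\sum_{i,j}g_ig_j|t_i-t_j|=2\int\Big(\sum_{i:\,t_i\leq t}g_i\Big)^2dt .
\]
Take $t_i=v^\T z_i^*$ and average over unit vectors $v$. The average of $|v^\T x|$ is a constant multiple of $|x|$. Keeping only the contribution of the gaps, we obtain
\[
-\sum_{i,j}g_ig_jd_{ij}^*\gtrsim\sum_k\beta_k^2\gtrsim N|g|^2 .
\]
The constraints on $g$ imply $\sum g_ig_jd_{ij}^2=\sum g_ig_jd_{ij}^{*2}=0$ and $\sum_{i\neq j}g_ig_j=-|g|^2$. Multiplying \eqref{eq:sq} by $g_ig_j$, summing, and using the Cauchy--Schwarz inequality gives $|\zeta|(cN-|\zeta|)\lesssim\mathcal E$. As $\zeta$ is bounded, $|\zeta|\lesssim\mathcal E/N$ for large $N$.

We now bound the positions. By \eqref{eq:sq}, $\sum_{i,j}(d_{ij}^2-d_{ij}^{*2})^2\lesssim\mathcal E^2$. Let $U$ and $V$ be the $N\times m$ matrices of the centred positions of $\theta$ and $\theta^*$. Double centring of the squared distances gives $\|UU^\T-VV^\T\|_F\lesssim\mathcal E$. By \eqref{eq:slab}, $V^\T V\succeq cNI$.

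The last step is a standard Procrustes inequality (see Tu et al., 2016), which we prove for completeness. Multiply $V$ on the right by an orthogonal matrix so that $U^\T V$ is symmetric and positive semidefinite, and put $Q_\pm=U\pm V$. Then $Q_-^\T Q_+$ is symmetric and $Q_+^\T Q_+\succeq V^\T V$. Since $UU^\T-VV^\T=(Q_+Q_-^\T+Q_-Q_+^\T)/2$,
\[
\|UU^\T-VV^\T\|_F^2=\tfrac12\|Q_+Q_-^\T\|_F^2+\tfrac12\operatorname{tr}\{(Q_-^\T Q_+)^2\}\gtrsim N\|U-V\|_F^2 .
\]
Therefore $D(\theta,\theta^*)^2\leq\|U-V\|_F^2+N\zeta^2\lesssim\mathcal E^2/N$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:resid}}\label{app:resid}
\begin{proof}
We drop the indices from $F$, $G$ and $\bar d$.

Consider the update of $z_i$. If $\chi_{ij}=0$, then $|r_{ij}|\lesssim h=hk_{ij}$, because $F$ is Lipschitz. Suppose that $\chi_{ij}=1$, so that $k_{ij}=h/\bar d^{\,2}$. Put $v=z_i-\bar z_i$ and write $x+tu=\bar x+v+v_t$ for $t\in[0,1]$. Then $|v|\leq s_i$ and $|v_t|\lesssim s_j$. We have $r_{ij}=\int_0^1u^\T Q_t\,dt$, where
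\[
Q_t=\nabla F(\bar x+v+v_t,\psi)-\nabla F(\bar x,\bar\psi)-\nabla^2F(\bar x,\bar\psi)v .
\]
If $|v|+|v_t|\leq\bar d/2$, Taylor's theorem and \eqref{eq:der} give
\[
|Q_t|\lesssim|\psi-\bar\psi|+\frac{|v_t|}{\bar d}+\frac{(|v|+|v_t|)^2}{\bar d^{\,2}}\lesssim\frac{s_j}{\bar d}+\frac{s_i^2}{\bar d^{\,2}} .
\]
Otherwise, $|Q_t|\lesssim1+|v|/\bar d\lesssim1+|v|^2/\bar d^{\,2}$, and one of $|v|,|v_t|$ exceeds $\bar d/4$. So the same bound holds. Since $hs_j/\bar d\leq s_j^2+h^2/\bar d^{\,2}$, we get $|r_{ij}|\lesssim s_j^2+(h+s_i^2)k_{ij}$.

Consider now the update of $\psi_l$, and put $s=s_i+s_j\geq h$. The change in $F$ is $\gamma G(x,\psi)+O(\gamma^2)$. Also $|\gamma|\lesssim h^2\leq s^2$ and $|x-\bar x|+|\psi-\bar\psi|\lesssim s$.

If $\chi_{ij}=0$, the Lipschitz property of $G$ gives $|r_{ij}|\lesssim h^2s\leq hs^2k_{ij}$.

If $\chi_{ij}=1$, the error of the linear approximation of $G$ is $O(s^2/\bar d)$. This follows from Taylor's theorem when $|x-\bar x|\leq\bar d/2$. Otherwise the error is $O(s)$ and $s\gtrsim\bar d$. As $\bar d\leq d_{\max}$, we get $|r_{ij}|\lesssim h^2s^2/\bar d^{\,2}=hs^2k_{ij}$.
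\end{proof}

\subsection{Proof of Proposition \ref{prop:coin}}\label{app:coin}
\begin{proof}
By Poisson thinning, an attempt adds $\varsigma$ to the counter with probability
\[
q_\varsigma=\tfrac12\exp\Big\{-\Big[(\varsigma a)^-+\sum_e(\varsigma r_e)^-\Big]\Big/\nu\Big\}.
\]
Since $(-t)^--t^-=t$, we have $q_+/q_-=e^{\Delta/\nu}$. By the gambler's ruin formulae, the counter reaches $+\nu$ before $-\nu$ with probability $1/(1+e^{-\Delta})$. Its expected number of moves is $\nu\tanh(\Delta/2)/\tanh(\Delta/2\nu)\leq\nu^2$, with the value $\nu^2$ when $\Delta=0$.

One of the two signs has $(\varsigma a)^-=0$, so $q_++q_-\geq e^{-1}/2$. The expected number of attempts is therefore $O(\nu^2)$. Each has expected cost $O(1)$, because $W/\nu\leq1$. Wald's identity concludes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:acc}}\label{app:acc}
\begin{proof}
Extend the walk to all times, and let $T$ be its first visit to $+1$. From a point $x\leq0$, the walk ever reaches $+1$ with probability $1\wedge e^{\Delta(1-x)}$. So $\Pr(T<\infty)=\alpha(\Delta)$. By the Markov property at time $M$,
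\[
\tilde\alpha(\Delta)=\Pr\big(T<\infty,\ X_n>-\sqrt{2nL}\text{ for all }1\leq n\leq T\wedge M\big).
\]
This is the total probability of a family of finite paths that end at $+1$, and the family does not depend on $\Delta$. A path with $k$ downward steps has probability $p^{k+1}(1-p)^k$. Changing the sign of $\Delta$ exchanges $p$ and $1-p$, which divides this probability by $e^\Delta$. This proves the identity.

Clearly $\tilde\alpha\leq\alpha$. If $\Delta\geq0$, then $T<\infty$ almost surely. Hoeffding's inequality gives $\Pr(X_n\leq-\sqrt{2nL})\leq e^{-L}$ for each $n$, so $\tilde\alpha(\Delta)\geq1-Me^{-L}=1-\eps'$. The case $\Delta<0$ follows from the identity.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cost}}\label{app:cost}
\begin{proof}
Let $\delta=|2p-1|=\tanh(|\Delta|/2)$. Let $\sigma$ be the first $n\geq1$ with $X_n=1$ or $X_n\leq-\sqrt{2nL}$, and let $T$ be as above.

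For the symmetric walk, $\Pr(T>n)=2^{-n}\binom{n}{\lfloor n/2\rfloor}\leq n^{-1/2}$. By monotonicity, the same bound holds for all $\Delta\geq0$. For $\Delta<0$, the comparison of paths in Appendix~\ref{app:acc} gives
\[
\Pr_\Delta(T>n)=1-e^\Delta+e^\Delta\,\Pr_{-\Delta}(T>n)\leq2\delta+n^{-1/2}.
\]
Hence $\Pr(\sigma>n)\lesssim\sqrt{L/n}$ whenever $n\delta^2\leq8L$.

If instead $n\delta^2>8L$, the event $\sigma>n$ implies $-n\delta/2<X_n\leq0$. The walk then deviates from its mean by at least $n\delta/2$. By Hoeffding's inequality, this has probability at most $e^{-n\delta^2/8}\leq e^{-L}\leq1/M$. Summing the two tail bounds,
\begin{equation}\label{eq:sigma}
\E(\sigma\wedge n)\lesssim\min\{n,\ \sqrt{Ln},\ L/\delta\},\qquad1\leq n\leq M .
\end{equation}

If $n_1=0$, the cost is $O(M)$ and $M<(1+W)^2$, so the claim holds. Otherwise, by Proposition~\ref{prop:coin} and Wald's identity, the expected cost is
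\[
\lesssim(1+W)^2\,\E(\sigma\wedge n_1)+M\,\Pr(\sigma>n_1)+\E(\sigma\wedge M).
\]
The second term is at most twice the first, because $M\leq2(1+W)^2n_1$ and $n_1\Pr(\sigma>n_1)\leq\E(\sigma\wedge n_1)$. It remains to apply \eqref{eq:sigma}, together with $n_1\leq M/(1+W)^2$ and $1/\delta\leq1+2/|\Delta|$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:conc}}\label{app:conc}
\begin{proof}
For any $\theta'\in\Scal$, the set $\{\theta\in\Scal:|\theta-\theta'|_\infty\leq N^{-2}\}$ has prior mass at least $N^{-O(N)}$, and $\ell$ varies by $O(1)$ on it. So $\int e^\ell d\pi_0\geq N^{-c_1N}e^{\ell(\theta')}$ for a constant $c_1$. Taking the geometric mean of this bound at $\theta'=\theta$ and at $\theta'=\theta^*$ gives
\[
\frac{d\pi}{d\pi_0}(\theta)\leq N^{c_1N}e^{\{\ell(\theta)-\ell(\theta^*)\}/2}.
\]
For $p,p'\in[0,1]$ we have $\sqrt{pp'}+\sqrt{(1-p)(1-p')}\leq1-(p-p')^2/4$. By independence of the edges and Assumption~\ref{as:data}b),
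\[
\E\,e^{\{\ell(\theta)-\ell(\theta^*)\}/2}\leq\exp\{-ND(\theta,\theta^*)^2/(4A)\}.
\]
Integrating over $\Gcal^c$ gives $\E\,\pi(\Gcal^c)\leq N^{c_1N-A_1N/(4A)}$. We take $A_1=4A(c_1+A_0+2)$ and apply Markov's inequality.
\end{proof}

\subsection{Preliminary results}
The three lemmas below hold under Assumptions~\ref{as:prior}--\ref{as:data}, for large $N$. We write $W_i$ for the total weight in the update of $z_i$, and $W_\psi$ for that in the update of a global parameter. Summing the ball condition over dyadic shells gives, for every $i$,
\begin{equation}\label{eq:shell}
\sum_{j:\,d^*_{ij}\geq h_1}(d_{ij}^*)^{-2}\lesssim N\log N,\qquad\sum_{j:\,d^*_{ij}\geq h_1}(d_{ij}^*)^{-4}\lesssim N/h_1^2 .
\end{equation}

\begin{lemma}\label{lem:W}
If the reference and the state at the beginning of the sweep lie in $\Gcal$, then
\[
\sum_js_j^2\lesssim\log N,\qquad1+W_i\lesssim(1+s_i^2/h)\log N,\qquad1+W_\psi\lesssim\log^2N .
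\]
\end{lemma}
\begin{proof}
The first bound follows from the triangle inequality for $D$ and from $Nh^2=1$.

Align the true positions with the reference. Consider a reference point in a ball of radius $s\geq\sqrt h$. Either its true position lies in the concentric ball of radius $2s$, or it is displaced by more than $s$. So the ball contains $O(Ns^2+s^{-2}\log N)$ reference points. Summing over the $O(\log N)$ dyadic values of $s$ between $\sqrt h$ and $2d_{\max}$,
\[
k_{i\bullet}\lesssim\sum_s\frac h{s^2}\Big(Ns^2+\frac{\log N}{s^2}\Big)\lesssim\frac{\log N}{h}.
\]
The claims follow from $W_i=c_w\{\sum_js_j^2+(h+s_i^2)k_{i\bullet}\}$ and $W_\psi=c_wh\sum_is_i^2k_{i\bullet}$.
\end{proof}

\begin{lemma}\label{lem:H}
Let $H_i=\sum_{j:\,d^*_{ij}\geq h_1}\nabla^2F_{ij}(z_i^*-z_j^*,\psi^*)$. There is $c_0>0$ such that, with probability at least $1-e^{-N^{2/3}}$ over the graph, $H_i\preceq-c_0NI$ for all $i$.
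\end{lemma}
\begin{proof}
For a unit vector $v$, the Fisher information identity gives
\[
\E\,v^\T H_iv=-\sum_{j:\,d^*_{ij}\geq h_1}\frac{(\partial_d\rho)^2}{\rho(1-\rho)}(d_{ij}^*,\psi^*)\,\frac{\{v^\T(z_i^*-z_j^*)\}^2}{d_{ij}^{*2}} .
\]
By \eqref{eq:slab}, at least $N/2$ indices have $d_{ij}^*\geq|v^\T(z_i^*-z_j^*)|>\omega_0$. By compactness, $|\partial_d\rho|$ is bounded below on $[\omega_0,d_{\max}]\times\Psi$. Hence $\E H_i\preceq-2c_0NI$ for some $c_0>0$.

Each entry of $H_i$ is a sum of independent terms of size $O(1/d^*_{ij})$. By \eqref{eq:shell} and Hoeffding's inequality, it deviates from its mean by more than $c_0N/m$ with probability at most $2e^{-cN/\log N}$. A union bound over the $m^2N$ entries concludes the proof.
\end{proof}

The next lemma shows that $\Delta$ is rarely near zero. We set $\Delta=-\infty$ for proposals outside $\Scal$.

\begin{lemma}\label{lem:anti}
Suppose that the event of Lemma~\ref{lem:H} holds, and that the sweep begins at $\theta\in\Gcal$. There are numbers $e_i\geq0$ and $I_i\geq0$, determined by $\theta$ and $\theta^*$, with
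\[
\sum_ie_i^2\lesssim\log N,\qquad\sum_iI_i\lesssim N\log^2N,
\]
and with the following property. Let $e_i^2\leq h$, and condition on the updates that precede that of $z_i$. Then there is an event $\mathcal B_i$, depending on the increment $u$, such that
\[
\Pr(\mathcal B_i)\lesssim hI_i,\qquad\Pr(|\Delta|\leq\eta,\ \mathcal B_i^c)\lesssim\eta\quad\text{for all }\eta\in(0,1].
\]
\end{lemma}
\begin{proof}
Move the true positions rigidly to match $\theta$. This affects neither the spread condition nor the event of Lemma~\ref{lem:H}. At the beginning of the sweep, put
\[
e_j=|z_j-z_j^*|+|\psi-\psi^*|+h,
\]
so that $\sum_je_j^2\lesssim\log N$. During the sweep, the current and proposed positions of node $j$ stay within $Be_j$ of $z_j^*$.

Call a pair \emph{irregular} if $d_{ij}^*<\max(h_1,4Be_i,4Be_j)$, and \emph{regular} otherwise. Let $I_i$ be the number of irregular pairs that contain $i$. Charging each such pair to its node with the larger $e$, the ball condition gives
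\[
\sum_iI_i\leq2\sum_iAN\max(h_1,4Be_i)^2\lesssim N\log^2N .
\]

Fix $i$ with $e_i^2\leq h$, and write $u=rv$ with $|v|=1$. Let $\Delta(r)$ be the log-acceptance ratio, on the interval of $r\in[0,Bh]$ for which $z_i+rv$ lies in the box. We discard the null set of directions $v$ for which $z_i+rv$ equals another position for some $r>0$. Then $\Delta(\cdot)$ is $C^2$ and $\Delta(0)=0$, so
\begin{equation}\label{eq:avg}
\frac{d}{dr}\frac{\Delta(r)}r=\frac1{r^2}\int_0^rt\,\Delta''(t)\,dt .
\end{equation}
We split $\Delta''$ into the contributions of the regular pairs, the irregular pairs and the prior. The last of these is $O(1)$.

For a regular pair, $z_i+tv-z_j$ is within $B(e_i+e_j)\leq d_{ij}^*/2$ of $z_i^*-z_j^*$. By \eqref{eq:der}, the Hessian of $F_{ij}$ there differs from its value at the truth by $O((e_i+e_j)/d_{ij}^{*2})$. By \eqref{eq:shell} and the Cauchy--Schwarz inequality, these differences sum to
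\[
\lesssim\sqrt h\,N\log N+\sqrt{\log N}\,\sqrt N/h_1=o(N).
\]
Each irregular pair that appears in $H_i$ contributes $O(1/h_1)$ to it. So the regular pairs contribute at most $-c_0N+o(N)+O(I_i/h_1)$ to $\Delta''(t)$, uniformly in $t$.

For an irregular pair, the log-likelihood term has the form $f(d(t))$, where $d(t)=|z_i+tv-z_j|$ and $f',f''$ are bounded. The function $d$ is convex with $|d'|\leq1$, so $\int_0^r|d''|\leq2$. The pair therefore contributes $O(r)$ to the integral in \eqref{eq:avg}, however close the two nodes are.

Since $r\leq Bh\leq h_1$, the right side of \eqref{eq:avg} is at most $-c_0N/2+o(N)+O(I_i/r)$. So there is a constant $c_2$ such that
\begin{equation}\label{eq:slope}
\frac{d}{dr}\frac{\Delta(r)}r\leq-\frac{c_0N}4\qquad\text{for }r>c_2I_i/N .
\end{equation}
Define $\mathcal B_i=\{|u|\leq c_2I_i/N\}$. The bound on the proposal density gives $\Pr(\mathcal B_i)\lesssim\min\{1,(hI_i)^m\}\leq hI_i$.

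Now fix $\eta\in(0,1]$. We have $\Pr(|u|\leq h\sqrt\eta)\lesssim\eta^{m/2}\leq\eta$. For a given $v$, let $J_v$ be the set of $r>\max(c_2I_i/N,\,h\sqrt\eta)$ with $|\Delta(r)|\leq\eta$. If $r<r'$ both lie in $J_v$, then \eqref{eq:slope} gives $c_0N(r'-r)/4\leq2\eta/r$. Hence
\[
r'^2-r^2=2r(r'-r)+(r'-r)^2\lesssim\eta h^2+\eta^2h^4/r^2\lesssim\eta h^2 .
\]
It follows that $\int_{J_v}r^{m-1}dr\lesssim h^{m-2}\int_{J_v}r\,dr\lesssim\eta h^m$. Integrating over $v$, and using the density bound $Bh^{-m}$, completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sweep}}\label{app:sweep}
\begin{proof}
We work on the event of Lemma~\ref{lem:H}, and write $\Lambda=\log(N/\eps)$, so that $L\lesssim\Lambda$ in every update. The alignment, the tables, and all the values of $a$ and $W$ cost $O(N)$ per sweep. We bound the remaining costs with Proposition~\ref{prop:cost} and Lemma~\ref{lem:W}.

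\emph{Global parameters.} Each of the $K$ updates has expected cost
\[
\lesssim(1+W_\psi)\sqrt{\Lambda N^2}\lesssim N\sqrt\Lambda\log^2N .
\]

\emph{Nodes with $\max(s_i^2,e_i^2)>h$.} Here $1+W_i\lesssim h^{-1}(s_i^2+e_i^2)\log N$. The total expected cost of these nodes is
\[
\lesssim\sum_i(1+W_i)\sqrt{\Lambda N}\lesssim N\sqrt\Lambda\log N\sum_i(s_i^2+e_i^2)\lesssim N\sqrt\Lambda\log^2N .
\]

\emph{Other nodes.} Here $1+W_i\lesssim\log N$, and Lemma~\ref{lem:anti} applies. On $\mathcal B_i$ we use the second bound of Proposition~\ref{prop:cost}. The total contribution is
\[
\lesssim\sum_ihI_i\sqrt{\Lambda N}\log N\lesssim N\sqrt\Lambda\log^3N .
\]
On $\mathcal B_i^c$ we use the second bound when $|\Delta|\leq h$, and the third bound otherwise. Given the proposal, the expected cost is then $\lesssim\Lambda\log^2N\,\{1+1/\max(|\Delta|,h)\}$. By Lemma~\ref{lem:anti},
\[
\E\Big[\frac{\mathbf 1_{\mathcal B_i^c}}{\max(|\Delta|,h)}\Big]\leq1+\int_h^1\frac{\Pr(|\Delta|\leq\eta,\ \mathcal B_i^c)}{\eta^2}\,d\eta\lesssim\log N .
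\]
These updates therefore contribute $O(N\Lambda\log^3N)$. Adding all the contributions proves the theorem.
\end{proof}

\end{document}
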